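\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[hidelinks]{hyperref}
\newtcolorbox{abox}{colback=blue!3,colframe=black}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\dist}{\mathrm d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\err}{\mathrm{err}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sens}{\mathrm{sens}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\re}{Re}

\title{Slash Patterns in Deep RoPE Transformers:\\
A Harnack Inequality for Lipschitz Networks on Random Prompts}
\author{Claude}
\date{Autonomous unpublished manuscript}

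\begin{document}
\maketitle

\begin{abstract}
Transformers with Rotary Position Embedding (RoPE) show slashes: sub-diagonals of the attention map that stand out even when the tokens are random. Cheng et al.\ traced them to heads with nearly constant queries and keys, whose logits are Fourier sums in the offset. Can depth and content create patterns that this rank-one mechanism cannot? We study causal softmax transformers of any width with $L$ layers, $H$ heads per layer, logit scale $\beta$ and $\gamma$-Lipschitz token-wise maps, on prompts of length at most $N$. Our main theorem is a Harnack inequality. Put $n$ i.i.d.\ tokens between two arbitrary texts, and let $F(n)$ be the mean of a next-token probability, or of a full-attention score between two tokens of those texts. For $0<\delta\le1$, the function $\log(F(n)+\delta)$ is $K$-Lipschitz in the RoPE phases of $n$ and in $\log n$, where $K=(C\beta\gamma H\log(N/\delta))^{L+3}$. This holds for all frequencies and ALiBi slopes. Conversely, every curve in $(0,1]$ whose logarithm is $\gamma^{L-1}$-Lipschitz in this sense occurs up to a factor of two, given $\gamma\ge19$, logarithmic $\beta$ and enough heads. It follows that, on i.i.d.\ prompts, each mean attention row of a deep head is, away from its two ends, entrywise close to a mixture of rank-one heads with one extra slow frequency. At offsets up to $N/2$, a single rank-one head attains the slash score of any deep head up to a factor $O(K)$. These rank-one heads use a larger logit scale, quadratic in $K$. The bounds are asymptotic, and they constrain a network only at lengths where its phases nearly recur.
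\end{abstract}

\section{Introduction}

A language model often has to fetch a token because of where it is. In an attention map this appears as a \emph{slash}, a sub-diagonal at some offset $\Delta$ that receives unusually large scores. Slashes at $\Delta=1$ feed the induction head circuit \cite{olsson}, and slashes at long range are used to speed up inference \cite{jiang}.

Cheng et al.\ \cite{cheng} examined the heads responsible, which they call slash-dominant heads (SDHs). They found that slashes survive when the prompt is replaced by i.i.d.\ tokens, that they occur in early and late layers and at offsets in the thousands, and that the queries or keys of an SDH are almost rank-one. When both are constant, RoPE \cite{su} with frequencies $\theta_l$ makes the logit from position $i$ to position $j$ equal to
\begin{equation}\label{eq:fourier}
\sum\nolimits_l A_l\cos\bigl(\theta_l(i-j)+\varphi_l\bigr).
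\end{equation}
Their theory treats a two-layer model whose first layer has this form by construction. A general deep head does not have this form. Its queries and keys depend on the whole prefix, and the layers below it can count, select landmarks, and copy positions into content. They also left a fuller study of long-range slashes and of other position encodings open. This leads to the following question.

\begin{quote}\centering
\emph{Which positional patterns can a deep transformer produce on random prompts,\\ and does the rank-one mechanism account for them?}
\end{quote}

We answer it for Lipschitz networks of arbitrary width, with no assumption on training, on the token embeddings, or on the rank of queries and keys. Let the network have $L$ layers, $H$ heads per layer, logit scale $\beta$ and Lipschitz constant $\gamma$ (Assumption~\ref{ass}). Our bounds involve one quantity,
\[
K=\bigl(C_0\,\beta\gamma H\log(N/\delta)\bigr)^{L+3},
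\]
where $N$ is the context length and $\delta$ is an additive floor. It is polylogarithmic in $N$ when $L$ is constant, $\beta\gamma H$ is polylogarithmic and $\delta=N^{-O(1)}$.

\medskip\noindent\textbf{Theoretical Analysis} (Sections~\ref{sec:main}--\ref{sec:small}).
\begin{itemize}[leftmargin=2em]
\item[(i)] (A Harnack inequality.) Separate two arbitrary texts by $n$ i.i.d.\ tokens. Let $F(n)$ be the mean of a next-token probability, or of a full-attention score between tokens of the texts. For any RoPE frequencies and ALiBi slopes, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro}
\Bigl|\log\frac{F(n')+\delta}{F(n)+\delta}\Bigr|
\le K\Bigl(\max_l\bigl|e^{\ii n'\theta_l}-e^{\ii n\theta_l}\bigr|+\Bigl|\log\frac{n'}{n}\Bigr|\Bigr).
\end{equation}
Heads with a sliding window $W$ may use any relative encoding, at the price of an extra term $KW/\min(n,n')$.
\item[(ii)] (A converse.) Every curve in $(0,1]$ that obeys \eqref{eq:intro} with $\delta=0$ and constant $\gamma^{L-1}$ is realized up to a factor of two (Theorem~\ref{thm:converse}). This needs $\gamma\ge19$, $\beta=O(\log N)$, two heads per frequency and $O(\log N)$ further heads.
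\item[(iii)] (Reduction to rank-one heads.) On i.i.d.\ prompts and without sliding windows, the bulk of each mean attention row is entrywise close to a mixture of heads of the form \eqref{eq:fourier}, with one extra slow frequency (Theorem~\ref{thm:mixture}). At each offset $1\le\Delta\le N/2$, one such head with the original frequencies attains the deep slash score up to a factor $O(K)$, and it needs an ALiBi slope only if the network has one (Theorems~\ref{thm:large} and~\ref{thm:small}). The logit scale of these heads grows like $K^2$.
\end{itemize}

The main difficulty is that \eqref{eq:intro} is a \emph{relative} bound. One inserted token can move an attention score from almost $0$ to almost $1$, and a mean score of order $1/N$ may come entirely from rare prompts. A bound on the average effect of an insertion therefore says little about such a score. We control insertions outside an event that is much rarer than the floor $\delta$.

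\begin{abox}
\textbf{Takeaways of Theoretical Analysis:} For a rank-one head, the logit is a linear function of the RoPE phases. For any head of a full-attention Lipschitz network on i.i.d.\ prompts, the logarithm of the floored mean score is an $O(K)$-Lipschitz function of the phases and of logarithmic distances. This is informative when $K$ is small compared with the distances and the phases nearly recur.
\end{abox}

\noindent\textbf{Roadmap.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} defines the networks. Section~\ref{sec:main} states the main theorem and its converse. Sections~\ref{sec:slash} and~\ref{sec:small} treat slashes, and Section~\ref{sec:disc} discusses scope. All proofs are in the appendices.

\section{Related Works}\label{sec:related}

\textbf{RoPE and Slash Patterns.} Barbero et al.\ \cite{round} construct positional heads from constant queries and keys, and we use their construction. Cheng et al.\ \cite{cheng} introduced the slash score and the test on i.i.d.\ prompts that we adopt. Yang et al.\ \cite{tappa} derive diagonals from self-similar queries and keys, and repeated diagonals from a dominant frequency. Du et al.\ \cite{wave} also connect slash-dominance with the periodicity of RoPE. Our results need no hypothesis of constancy or self-similarity, and they hold in every layer.

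\smallskip\noindent\textbf{Position in Deep Transformers.} With unrestricted weights, a causal transformer can recover positions with no encoding at all \cite{kazem}, so some bound on scale is needed. Periodic and local positional functions underlie the limit transformers of Huang et al.\ \cite{huang}. The closest structural result is due to Jerad et al.\ \cite{jerad}, who characterize fixed-precision transformers with exactly periodic RoPE by a temporal logic with modular predicates. Barbero et al.\ \cite{glasses} and Guo et al.\ \cite{guo} show that lengthening a run of identical tokens can become invisible, under positional decay and under rounded accumulation respectively. We work in exact arithmetic, with arbitrary real frequencies, random fillers and weights that may grow with $N$. We know of no earlier relative-error description of mean attention in this setting.

\smallskip\noindent\textbf{Sensitivity and Random Restrictions.} The sensitivity bounds for soft attention in \cite{hahn,rofin} grow exponentially with the logit scale. Without a decaying bias, a slash of constant strength already needs $\beta=\Omega(\log N)$, so we need polynomial dependence. Our proof follows the random restriction method of circuit complexity \cite{hastad,lmn,boppana}, which Hahn \cite{hahn} applied to hard attention. Lemma~\ref{lem:switch} is a weighted adaptation of Razborov's encoding proof \cite{razborov} of H{\aa}stad's switching lemma. The link between restrictions and the tails of sensitivity is studied in \cite{gstw}.

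\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Transformer Architecture.} A prompt is a string $x_1,x_2,\dots$ over a finite vocabulary. Hidden states lie in Euclidean spaces of any finite dimension. The initial state $h_i^0$ is an arbitrary function of $x_i$. For $\ell=1,\dots,L$,
\[
h_i^\ell=\Psi_\ell\bigl(h_i^{\ell-1},o_i^{\ell,1},\dots,o_i^{\ell,H}\bigr).
\]
Each head has its own maps $q,k,v$. Dropping the layer and head indices, its output is
\[
o_i=\sum\nolimits_{j\le i}S_{ij}\,v(h_j),\qquad (S_{ij})_{j\le i}=\softmax\bigl((\lambda_{ij})_{j\le i}\bigr).
\]
The prediction at position $i$ is the distribution $\softmax(\mathrm{out}(h_i^L))$ on a finite set of output tokens.

\smallskip\noindent\textbf{Causal Self-Attention with RoPE.} We identify each rotary plane with $\mathbb C$. Fix a set $\Theta$ of $m\ge0$ real frequencies and an integer $W\ge0$. Heads are of two kinds.
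\begin{itemize}[leftmargin=2em]
\item[(i)] A \emph{global} head has
$\lambda_{ij}=\beta\re\langle R^{\,i-j}q(h_i),k(h_j)\rangle-\sigma\cdot(i-j)$.
Here $R$ is diagonal with entries $e^{\ii\theta}$, $\theta\in\Theta\cup\{0\}$, and $\sigma\ge0$ is an ALiBi slope \cite{press}. Both may depend on the head, and frequencies may repeat.
\item[(ii)] A \emph{local} head has
$\lambda_{ij}=\beta\re\langle A_{i-j}q(h_i),k(h_j)\rangle-g(i-j)$.
Here the $A_s$ are any matrices with $\|A_s\|\le1$, and $g$ is any function into $\mathbb R\cup\{+\infty\}$ with $g(0)<\infty$ and $g(s)=+\infty$ for $s>W$.
\end{itemize}
We set $W=0$ if there are no local heads. A network is \emph{pure RoPE} if all its heads are global with $\sigma=0$. A \emph{rank-one head} is a global head with constant $q$ and $k$.

\begin{assumption}[Lipschitz Network]\label{ass}
The maps $q,k,v$ are $1$-Lipschitz with values in the unit ball. Each $\Psi_\ell$ is $\gamma$-Lipschitz in each of its $H+1$ arguments. Each coordinate of $\mathrm{out}$ is $\beta$-Lipschitz. We take $\beta,\gamma\ge1$ and write $\Lambda=\beta\gamma H$.
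\end{assumption}

A standard pre-norm transformer meets this assumption for some $\beta$ and $\gamma$. Normalization with a positive stabilizer is bounded and Lipschitz, and the scales of $q,k,v$ can be moved into $\beta$ and $\gamma$. Residual connections and MLPs are part of $\Psi_\ell$. All parameters may depend on $N$. The assumption is in force throughout.

\section{Theoretical Study of Deep Transformers}\label{sec:main}

\subsection{Data Model}

Fix two strings $P_-,P_+$ and a distribution $\mu$ on tokens. Consider the prompts
\[
P_n=P_-\,\xi_1\cdots\xi_n\,P_+,\qquad \xi_1,\dots,\xi_n\ \text{i.i.d.\ with law }\mu .
\]
We call $\xi_1\cdots\xi_n$ the \emph{filler}. For example, $P_-$ may state a fact and $P_+$ may ask for it.

\begin{definition}[Response Curve]
An \emph{observable} $f$ is either the score that a given global head assigns from one given token of $P_-P_+$ to the same or an earlier one, or the predicted probability of a given output at a given token of $P_+$. Its \emph{response curve} is $F(n)=\E f(P_n)$.
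\end{definition}

\subsection{The Phase--Log Distance}

For an integer $b$, let $\|b\|_\Theta=\max_{\theta\in\Theta\cup\{0\}}|e^{\ii b\theta}-1|$. This function is even and subadditive. For positive integers $n\ne n'$, define
\[
\dist_W(n,n')=\|n-n'\|_\Theta+\Bigl|\log\frac n{n'}\Bigr|+\frac W{\min(n,n')},
\]
and put $\dist_W(n,n)=0$. Two lengths are close if they have nearly the same phases, have ratio near one, and are much longer than the window. They need not be adjacent integers.

\subsection{Main Theoretical Result}

Let $C_0=1.3\cdot10^6$, a constant that we have not optimized. For $N\ge2$ and $0<\delta\le1$, put
\begin{equation}\label{eq:K}
K=\bigl(C_0\Lambda\log(N/\delta)\bigr)^{L+3}.
\end{equation}

\begin{theorem}[Harnack Inequality]\label{thm:main}
Suppose Assumption~\ref{ass} holds. Let $F$ be a response curve, and let $n,n'\ge1$ be such that $P_n$ and $P_{n'}$ have length at most $N$. Then
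\[
F(n')+\delta\le \exp\bigl(K\,\dist_W(n,n')\bigr)\,\bigl(F(n)+\delta\bigr).
\]
\end{theorem}

The bound does not depend on the width, the vocabulary, $\mu$, the texts or the slopes. A hypothesis on the filler is needed, since a filler whose last token names $n$ reveals the distance. The proof is in Appendix~\ref{app:main}.

\begin{theorem}[Converse]\label{thm:converse}
Let $N\ge3$, $L\ge1$ and $\gamma\ge19$. Suppose $F^\star:\{1,\dots,N-2\}\to(0,1]$ satisfies
\[
|\log F^\star(n)-\log F^\star(n')|\le\gamma^{L-1}\dist_0(n,n')\qquad\text{for all }n,n'.
\]
Let $P_-=\mathtt A$ and $P_+=\mathtt B$ be two distinct tokens outside the support of $\mu$. There is a pure RoPE network satisfying Assumption~\ref{ass}, with $L$ layers, $\beta=2\log N+2$ and $H=2m+\lceil\log_2N\rceil+1$, that has the response curve $F=F^\star/(1+F^\star)$.
\end{theorem}

The two theorems give a characterization. Take $W=0$, $m\le\mathrm{polylog}\,N$ and $\delta=N^{-O(1)}$. Up to the floor $\delta$ and a factor of two, the response curves of constant-depth networks with polylogarithmic $\Lambda$ are exactly the functions into $(0,1]$ whose logarithm has polylogarithmic Lipschitz constant for $\dist_0$. Theorem~\ref{thm:converse} also shows that exponential growth of $K$ with depth cannot be avoided.

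\begin{abox}
\textbf{Takeaway 1:} Across an i.i.d.\ filler, a Lipschitz network can separate two distances only as far as their phases or their logarithms differ, up to the factor $K$, the floor and the window term.
\end{abox}

\section{Slash-Dominance in Deep Layers}\label{sec:slash}

From now on $x_2,\dots,x_N$ are i.i.d. The first token is independent of them and may be a fixed start token. Write $\bar S(j,s)=\E S_{j+s,j}$ for the mean score at key position $j$ and offset $s$. The \emph{average slash score} of \cite{cheng} is
\[
\kappa_\Delta=\frac1{N-\Delta}\sum\nolimits_{j=1}^{N-\Delta}\bar S(j,\Delta).
\]

\subsection{The Shape of a Mean Attention Map}

\begin{corollary}[Normal Form]\label{cor:map}
For every global head and all $j,s,j',s'\ge1$ with $j+s\le N$ and $j'+s'\le N$,
\[
\Bigl|\log\frac{\bar S(j,s)+\delta}{\bar S(j',s')+\delta}\Bigr|\le3K\bigl(\dist_W(j,j')+\dist_W(s,s')\bigr).
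\]
In particular, if $W=0$, then
\begin{equation}\label{eq:normal}
\log\bigl(\bar S(j,s)+\delta\bigr)=\Phi\bigl((e^{\ii s\theta})_{\theta\in\Theta},\ (e^{\ii j\theta})_{\theta\in\Theta},\ \log s,\ \log j\bigr),
\end{equation}
where $\Phi$ is $3K$-Lipschitz in each of its four arguments for the maximum norm.
\end{corollary}

Equation \eqref{eq:normal} is what remains of \eqref{eq:fourier} for an arbitrary deep head. It forces long-range slashes to come in families. If $\|b\|_\Theta+(|b|+W)/\Delta=o(1/K)$, then every entry at offset $\Delta$ that is above the floor reappears at offset $\Delta+b$ with relative error $o(1)$, provided that entry lies in the context. Which shifts $b$ qualify does not depend on the head or the layer.

\subsection{Rank-One Heads Reproduce Deep Heads}

\begin{theorem}[Reproducing a Row]\label{thm:mixture}
Let $W=0$. Fix a global head, a row $i\le N$, and $\alpha,\varepsilon\in(0,1/2]$. There is a convex combination $(\hat S_{ij})_{j\le i}$ of $i$-th rows of rank-one heads such that
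\[
|\hat S_{ij}-\E S_{ij}|\le\varepsilon\,\E S_{ij}+3\delta\qquad\text{whenever }\alpha i\le j\le(1-\alpha)i .
\]
These heads share one key vector. They have frequencies $\Theta\cup\{1/i\}$, slope zero, and logit scale $O\bigl((m+1)K^2\alpha^{-2}\varepsilon^{-2}\log(N/\delta)\bigr)$.
\end{theorem}

For a single slash, neither a mixture nor an extra frequency is needed. In the remaining results we take $\delta=1/N$ in \eqref{eq:K} and put
\[
\epsilon_0=\frac1{18K},\qquad \beta^\star=8m\,\epsilon_0^{-2}\log N,\qquad
\cE(D)=\#\{b\in\mathbb Z:\ 0\le b\le D,\ \|b\|_\Theta\le\epsilon_0\}.
\]
Thus $\cE(D)$ counts the shifts at which all phases nearly recur. It is the size of a Bohr set \cite{taovu}.

\begin{theorem}[Near-Optimality of One Rank-One Head]\label{thm:large}
Let $\max(1,18KW)\le\Delta\le N/2$. Every head of the network satisfies
\[
\kappa_\Delta\le\frac{155K}{\cE(\Delta)} .
\]
A rank-one head with frequencies $\Theta$, slope $1/\Delta$ and logit scale $\beta^\star$ has $S_{i,i-\Delta}\ge1/(8\cE(\Delta))$ on every prompt, for all $\Delta<i\le N$.
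\end{theorem}

\section{Extensions to SDHs with Small $\Delta$}\label{sec:small}

Theorem~\ref{thm:large} says little about small offsets, because a decaying bias alone produces a short-range slash. For pure RoPE networks, the setting of \cite{cheng}, a separate argument covers small offsets as well. All recurrences in the context now count.

\begin{theorem}[Pure RoPE]\label{thm:small}
Let the network be pure RoPE and let $1\le\Delta\le N/2$. Every head satisfies
\[
\kappa_\Delta\le\frac K{\cE(N)} .
\]
A rank-one head with frequencies $\Theta$, slope zero and logit scale $\beta^\star$ has $S_{i,i-\Delta}\ge1/(2\cE(N))$ on every prompt, for all $\Delta<i\le N$.
\end{theorem}

\begin{abox}
\textbf{Takeaway 2:} For every frequency set and at the offsets covered above, depth and content raise the slash score on i.i.d.\ prompts by at most a factor $O(K)$ over one rank-one head of logit scale $\beta^\star$.
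\end{abox}

\section{Discussion}\label{sec:disc}

\paragraph{Scope.} The constant $K$ is too large to give numerical bounds for the 7B and 8B models of \cite{cheng}. Their list for Qwen2.5 contains the offset $2294$ in layers $1$, $6$, $24$ and $26$. This agrees qualitatively with Corollary~\ref{cor:map} but does not follow from it. Our bounds restrict a network when near-recurrences exist. This is so for slow or periodic frequency sets. It is also so when $m$ is small compared with $\log D/\log K$, since the pigeonhole principle gives $\cE(D)\ge D(\epsilon_0/7)^m$. A geometric schedule with bounded ratio that runs from $1$ down to $1/N$ has no near-recurrence within the context. In that case Theorem~\ref{thm:converse} shows that there is no restriction to find: every curve with values in $[\delta,1]$ is realized, up to a factor of two, with $L=2$ and $\gamma=O(\log(2/\delta))$.

\paragraph{Frequencies That a Network Barely Uses.} The proof of Theorem~\ref{thm:main} uses $\|b\|_\Theta$ only in \eqref{eq:rot}. In that theorem and in the inequality of Corollary~\ref{cor:map}, it can therefore be replaced by the smaller quantity
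\[
\max_{\text{global heads}}\ \sup_{h,h'}\ \sum\nolimits_l|q_l(h)|\,|k_l(h')|\,\bigl|e^{\ii b\theta_l}-1\bigr| .
\]
A frequency matters only in proportion to the amplitude that some head gives it.

\paragraph{Implications for Hybrid Models.} Some architectures use RoPE in sliding-window layers and no encoding in global layers \cite{rnope}. For them $\Theta$ is empty. Whatever the local layers compute, $\bar S(j,s)+\delta$ changes by a factor of at most $\exp(3K(W+1)/s)$ from offset $s$ to offset $s+1$.

\section{Conclusion}

We characterized, at polylogarithmic scale, how the mean behavior of a constant-depth Lipschitz RoPE transformer can depend on a distance filled with i.i.d.\ tokens. The Fourier form of a rank-one head survives at depth as a log-Lipschitz law, and rank-one heads reproduce deep slashes up to the stated losses. It remains open whether the same inequality holds for dependent fillers such as mixing Markov sources, and what the optimal constant $K$ is.

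\appendix

\section{Notations and Standard Facts}\label{app:not}

Logarithms are natural unless a base is shown. We use two standard facts. The first is
\begin{equation}\label{eq:sm}
\|\softmax(\lambda)-\softmax(\lambda')\|_1\le\|\lambda-\lambda'\|_\infty .
\end{equation}
Indeed, the derivative of softmax in a direction $y$ has $\ell_1$ norm equal to a mean absolute deviation of $y$, which is at most $\|y\|_\infty$. The second is McShane's theorem \cite{mcshane}: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

A \emph{restriction} $\rho$ fixes some variables of a Boolean cube and leaves the others \emph{free}. We identify it with a subcube. Under the law $\cR_p$, each variable is independently free with probability $p$ and is otherwise fixed to a uniform bit. Applying $\cR_p$ and then $\cR_{p'}$ to the free variables gives $\cR_{pp'}$. A decision tree queries no variable twice on a path, and its leaves are subcubes. We write $|z|$ for the number of ones in $z$, and $z^u$ for $z$ with bit $u$ flipped.

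\begin{definition}[Soft Functions]
A function $g$ from a subcube to a normed space has \emph{budget} $A$ if there are weights $a_u\ge0$ with $\sum_ua_u\le A$ and
\[
\|g(z)-g(z')\|\le a(z,z'):=\sum\nolimits_{u:\,z_u\ne z'_u}a_u\qquad\text{for all }z,z'.
\]
It is \emph{$(t,A)$-soft} if it has budget $A$ on each leaf of some decision tree of depth at most $t$. The weights may depend on the leaf.
\end{definition}

Softness is preserved by restrictions. Moreover, if $g_c$ is $(t_c,A_c)$-soft for each $c$ and $\Psi$ is $\gamma$-Lipschitz in each argument, then $\Psi(g_1,g_2,\dots)$ is $(\sum t_c,\gamma\sum A_c)$-soft. To see this, run the trees one after another.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Roadmap of the Proof}

To lengthen the filler by $b$ tokens, we may insert them at any of many places. The law of the result does not depend on the place. We show that most places are harmless.
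\begin{itemize}[leftmargin=2em]
\item \textbf{Stage I} builds a family of prompts indexed by $z\in\{0,1\}^M$. Each bit inserts $b$ tokens at a different place.
\item \textbf{Stage II} shows that a random restriction makes $\log f$ soft, with very small failure probability.
\item \textbf{Stage III} deduces that, for nearly all $z$, a typical bit changes $f$ by a factor close to one. It then compares two adjacent slices of the cube.
\end{itemize}

\subsection{Auxiliary Lemmas}

In this subsection $t$ and $w$ are positive integers.

\begin{lemma}[Shrinking]\label{lem:shrink}
Let $g$ be $(rt,rA)$-soft with $r\ge1$ and $A>0$, and let $p\le1/(15r)$. For $\rho\sim\cR_p$, the function $g|_\rho$ is $(t,A)$-soft with probability at least $1-2^{-t}$.
\end{lemma}

\begin{proof}
Let $\cU$ be the free set of $\rho$. For a leaf $C$, let $V_C$ be the set of variables on its path and let $a_u$ be its weights. Put $c_u=\min(1,ta_u/A)$, so that $\sum_uc_u\le rt$, and define
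\[
X_C=|V_C\cap\cU|+\sum\nolimits_{u\in\cU\setminus V_C}c_u .
\]
By independence and the inequality $4^c\le1+3c$ on $[0,1]$,
\[
\E\bigl[\mathbf 1\{C\cap\rho\ne\emptyset\}\,4^{X_C}\bigr]
\le\Bigl(\frac{1-p}2+4p\Bigr)^{|V_C|}\prod_u(1+3pc_u)
\le2^{-|V_C|}e^{10prt}\le2^{-|V_C|}\,2^t .
\]
Since $\sum_C2^{-|V_C|}=1$, Markov's inequality shows that, with probability at least $1-2^{-t}$, every leaf that meets $\rho$ has $X_C\le t$. In that case, follow the restricted tree, and at the leaf $C$ also query all remaining free variables with $c_u=1$. The total depth is at most $X_C$. The weights of the variables still free sum to at most $(A/t)X_C\le A$.
\end{proof}

Next consider a finite family of \emph{terms} $T$. Each is a subcube that fixes at most $w$ variables and carries a weight $c_T>0$. A term is \emph{alive} under $\rho$ if it meets $\rho$, and \emph{satisfied} if it contains $\rho$. Let $\nu_T(\rho)$ be the number of its variables that are free in $\rho$, and put
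\[
Z(\rho)=\sum_{T\text{ satisfied}}c_T,\qquad Y(\rho)=\sum_{T\text{ alive}}c_T\,\nu_T(\rho).
\]
The alive terms have total weight at most $Z+Y$. Call $\rho$ \emph{settled} if $Y(\rho)\le Z(\rho)$.

\begin{lemma}[Weighted Switching]\label{lem:switch}
Let $0<p\le1/(25w)$ and $\rho\sim\cR_p$. With probability at least $1-2^{-t}$, there is a decision tree on $\rho$ of depth at most $t$ whose leaves are all settled.
\end{lemma}

\begin{proof}
Grow a random tree from $\rho$. At an unsettled node, choose an alive term $T$ with probability $c_T\nu_T/Y$, query all its free variables, and continue independently at every child. Stop at settled nodes. The process ends, since a node without free variables is settled. It suffices to show that the depth exceeds $t$ with probability at most $2^{-t}$.

A \emph{run} is a sequence $(T_a,V_a,\alpha_a)_{a=1}^r$ that describes $r$ possible consecutive steps from the root. That is, $\rho_0=\rho$, the node $\rho_{a-1}$ is unsettled, $T_a$ is alive there with free variables $V_a\ne\emptyset$, and $\rho_a=\rho_{a-1}\alpha_a$ with $\alpha_a\in\{0,1\}^{V_a}$. Put $n_a=|V_a|$ and call $n=\sum_an_a$ the size of the run. Given $\rho$, the run occurs in the tree with probability $\prod_an_ac_{T_a}/Y(\rho_{a-1})$.

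Let $\bar\alpha_a$ be the assignment to $V_a$ that agrees with $T_a$, and define
\[
\rho^*_a=\rho\,\alpha_1\cdots\alpha_{a-1}\,\bar\alpha_a\cdots\bar\alpha_r .
\]
This restriction extends $\rho_{a-1}$ and satisfies $T_a$. Every term that it satisfies is alive under $\rho_{a-1}$. Hence $Z(\rho_a^*)\le Z(\rho_{a-1})+Y(\rho_{a-1})\le2Y(\rho_{a-1})$. Also $\cR_p(\rho)=(2p/(1-p))^n\,\cR_p(\rho_1^*)$. The joint probability of $\rho$ and the run is therefore at most
\begin{equation}\label{eq:enc}
\Bigl(\frac{2p}{1-p}\Bigr)^{n}\cR_p(\rho_1^*)\prod_{a=1}^r\frac{2n_a\,c_{T_a}}{Z(\rho_a^*)} .
\end{equation}

The run and $\rho_1^*$ determine $\rho$. Moreover, $\rho_{a+1}^*$ is obtained from $\rho_a^*$ by overwriting $V_a$ with $\alpha_a$. Fix $\rho_1^*$ and $(n_1,\dots,n_r)$, and sum \eqref{eq:enc} over $(T_a,V_a,\alpha_a)$ in the order $a=r,\dots,1$. The earlier triples determine $\rho_a^*$, and the ratios $c_T/Z(\rho_a^*)$ sum to one over the terms that it satisfies. Step $a$ thus contributes at most
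\[
2n_a\binom w{n_a}2^{n_a}\le2\,(2w)^{n_a}.
\]
The sum of $2^r$ over all compositions of $n$ is $2\cdot3^{n-1}$. Summing also over $\rho_1^*$, the expected number of runs of size $n$ that occur is at most $(12pw/(1-p))^n\le2^{-n}$. A tree of depth greater than $t$ contains a run of size greater than $t$, and $\sum_{n>t}2^{-n}=2^{-t}$.
\end{proof}

\begin{lemma}[One Softmax]\label{lem:softmax}
Consider finitely many logits $\lambda_c(z)\in\mathbb R\cup\{-\infty\}$, at least one of them finite for each $z$, and values $v_c(z)$ in the unit ball. Suppose that each $c$ has a decision tree of depth at most $w$ with the following property. On each leaf, either $\lambda_c\equiv-\infty$, or $\lambda_c$ is finite and $(\lambda_c,v_c)$ has budget $1$ for the norm $|\lambda|+\|v\|$. Put
\[
D=\sum\nolimits_ce^{\lambda_c},\qquad o=D^{-1}\sum\nolimits_ce^{\lambda_c}v_c .
\]
Let $0<p\le1/(25w)$ and $\rho\sim\cR_p$. With probability at least $1-2^{-t}$, the function $\log D|_\rho$ is $(t,9)$-soft and $o|_\rho$ is $(t,17)$-soft.
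\end{lemma}

\begin{proof}
Take one term $T$ for each index $c$ and each leaf of its tree on which $\lambda_c$ is finite. Let $a^T$ be the weights on that leaf. Put $v_T=v_c$, $\omega_T=\mathbf 1_Te^{\lambda_c}$ and $c_T=\min_Te^{\lambda_c}$. Then $c_T\le\omega_T\le e\,c_T$ on $T$, and $D=\sum_T\omega_T$.

By Lemma~\ref{lem:switch}, it suffices to bound the budgets on a settled subcube $C$. Write $Z$ and $Y$ for their values at $C$. Some term is alive, so $Y\le Z$ gives $Z>0$. Also $D\ge Z$ on $C$. For an alive term put
\[
\hat a_u^T=a_u^T+\mathbf 1\{u\text{ is a variable of $T$ that is free in }C\}.
\]
Let $z,z'\in C$ and $o'=o(z')$. We claim that
\begin{align*}
|\omega_T(z)-\omega_T(z')|&\le e\,c_T\,\hat a^T(z,z'),\\
\bigl\|\omega_T(z)(v_T(z)-o')-\omega_T(z')(v_T(z')-o')\bigr\|&\le2e\,c_T\,\hat a^T(z,z').
\end{align*}
If both points lie in $T$, this follows from the mean value theorem, the budget on $T$, and $\|v_T-o'\|\le2$. If exactly one does, they differ in a variable of $T$ that is free in $C$, so $\hat a^T(z,z')\ge1$. If neither does, the left sides vanish.

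Let $a_u=Z^{-1}\sum_{T\text{ alive}}c_T\hat a_u^T$. Then $\sum_ua_u\le(Z+2Y)/Z\le3$. Summing the first inequality over $T$ and using $D\ge Z$ gives
$|\log D(z)-\log D(z')|\le e\,a(z,z')$.
For the second, note that $\sum_T\omega_T(z')(v_T(z')-o')=0$ and $\sum_T\omega_T(z)(v_T(z)-o')=D(z)(o(z)-o')$. Summing gives $\|o(z)-o(z')\|\le2e\,a(z,z')$. The budgets are thus at most $3e<9$ and $6e<17$.
\end{proof}

\subsection{Stage I: A Cube of Prompts}

\paragraph{Reductions.} Assume $n<n'$. We prove the inequality in both directions. Put
\[
b=n'-n,\qquad\eta=\dist_W(n,n'),\qquad\tau=\log(N/\delta),\qquad t=\lceil\log_2(N^9/\delta)\rceil .
\]
Then $9\le t\le15\tau$. Since $0\le F\le1$, the claim is trivial if $K\eta\ge\tau$, so assume $K\eta<\tau$. We have $\eta\ge\log(1+1/n)\ge1/N$, and hence $(C_0\Lambda\tau)^{L+2}\le N$. In particular, $N\ge3$, and $L$, $H$ and $(5\Lambda)^{L+1}$ are at most $N$. Define
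\[
\varepsilon=(81000\,\Lambda t)^{L+2}\,\eta .
\]
Since $C_0\ge15\cdot81000$, we have $C_0\tau\varepsilon\le K\eta<\tau$. Therefore
\begin{equation}\label{eq:eps}
1/N\le\varepsilon\le1/4,\qquad2\varepsilon\le K\eta .
\end{equation}
As $-\log(1-\varepsilon)\le2\varepsilon$, it suffices to prove
\begin{equation}\label{eq:goal}
F(n')+\delta\ge(1-\varepsilon)(F(n)+\delta),\quad\text{and the same with $n,n'$ exchanged.}
\end{equation}

\paragraph{Capping the Slopes.} Put $\chi=2\beta+t\le3\beta t$. In every global head, replace the penalty $\sigma s$ at offset $s$ by $\min(\sigma s,\chi)$. The capped penalty is a $\chi$-Lipschitz function of $\log s$.

We bound the effect of the cap on a prompt of length at most $N$. For fixed input states, the unnormalized weights of a row change by at most $Ne^{\beta-\chi}$ in total, while the diagonal weight is at least $e^{-\beta}$. The row therefore changes by at most $\zeta_0=2Ne^{-t}$ in $\ell_1$. Let $\err_\ell$ be the largest change of a state in layer $\ell$, so that $\err_0=0$. By \eqref{eq:sm}, the rows of layer $\ell$ change by at most $2\beta\,\err_{\ell-1}+\zeta_0$, and its head outputs by at most $3\beta\,\err_{\ell-1}+\zeta_0$. It follows that
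\[
\err_\ell+\zeta_0\le5\Lambda(\err_{\ell-1}+\zeta_0).
\]
An observable thus changes by at most $(5\Lambda)^{L+1}\zeta_0$. The response curve $\tilde F$ of the capped network satisfies
\begin{equation}\label{eq:cap}
|\tilde F-F|\le2\delta/N^7\qquad\text{at $n$ and at $n'$.}
\end{equation}
From here on we work with the capped network, which is defined on prompts of every length.

\paragraph{The Family.} We have $200\chi\eta\le\varepsilon\le1/4$. Let $M$ be the largest even integer not exceeding $1/(200\chi\eta)$, and let $G=\lfloor n/(2M)\rfloor$. Since $\log(n'/n)\le\eta\le1$, we have $b/n\le2\log(n'/n)$, and so $\eta n\ge b/2+W$. Hence $n/(2M)\ge50\chi b+100\chi W$, and
\begin{equation}\label{eq:par}
M\ge\frac1{400\chi\eta},\qquad M\beta\|b\|_\Theta\le\frac18,\qquad G\ge16\chi b,\qquad G>W .
\end{equation}

Arrange a row of \emph{slots}. The tokens of $P_-$ and $P_+$ occupy permanent slots at the two ends. Between them lie $M$ \emph{blocks} of $b$ consecutive slots each, together with $n-Mb/2$ permanent slots. We place $G$ of these permanent slots between any two consecutive blocks. This is possible because $Mb\le MG\le n/2$. There are at most $2N$ slots in all.

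Fill the slots between $P_-$ and $P_+$ with i.i.d.\ tokens from $\mu$. For $z\in\{0,1\}^M$, form a prompt from the permanent slots and the blocks $u$ with $z_u=1$. We call these slots \emph{present}. Let $f(z)\in(0,1]$ be the observable on this prompt. For each fixed $z$ the filler is i.i.d., so
\begin{equation}\label{eq:slice}
\E f(z)=\tilde F\bigl(n+(|z|-M/2)\,b\bigr).
\end{equation}

\subsection{Stage II: Restricting the Network}

In this stage the tokens in all slots are fixed. Let $h_a^\ell(z)$ be the state of slot $a$, and set it to $0$ if $a$ is absent. For slots $c\le a$, let $\lambda_{ac}(z)$ be the logit of a given head. If either slot is absent we set it to $-\infty$, except that $\lambda_{aa}=0$ when $a$ is absent. These conventions do not affect the present slots.

\begin{lemma}\label{lem:net}
Let $p_*=(81000\Lambda t)^{-L}$ and $\rho\sim\cR_{p_*}$. Then $\log f|_\rho$ is $(4t,10)$-soft with probability at least $1-\zeta$, where $\zeta=4\delta/N^6$.
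\end{lemma}

\begin{proof}
We apply two restrictions per layer and maintain the following hypothesis.

\smallskip\noindent\textbf{Induction Hypothesis.} \emph{After the restrictions for layers $1,\dots,\ell$, every $h_a^\ell$ is $(t,1/(4\beta))$-soft.}

\smallskip
It holds for $\ell=0$, since $h_a^0$ depends on at most one bit. Assume that it holds for $\ell-1$.

\emph{Step 1: the logits.} Fix a head of layer $\ell$ and slots $c\le a$. Let $r$ be the number of blocks that meet the interval of slots $[c,a]$.

If $r\le2$, query the bits of these blocks. This fixes the presence of $a$ and $c$ and the offset between them.

If $r\ge3$, query the at most two bits that decide whether $a$ and $c$ are present. If both are present, their offset $s$ is at least $(r-1)G>W$, so a local head has $\lambda_{ac}\equiv-\infty$. For a global head, at most $r$ further bits affect $s$, and each changes it by $b$. With the states held fixed, one such change alters the rotary term by at most
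\begin{equation}\label{eq:rot}
\beta\,\bigl|\langle(R^{s+b}-R^s)q,k\rangle\bigr|\le\beta\|b\|_\Theta ,
\end{equation}
and it alters the capped penalty by at most $\chi b/((r-1)G)$. By \eqref{eq:par}, these weights sum to at most $1/8+2\chi b/G\le1/4$.

In both cases, now run the trees of $h_a^{\ell-1}$ and $h_c^{\ell-1}$. The total depth is at most $2t+2\le3t$. At a fixed offset, a finite logit is $\beta$-Lipschitz in each of the two states, and the value is $1$-Lipschitz in $h_c^{\ell-1}$. So on each leaf, either $\lambda_{ac}\equiv-\infty$, or $(\lambda_{ac},v(h_c^{\ell-1}))$ has budget
\[
\frac14+\frac{2\beta+1}{4\beta}\le1 .
\]

\emph{Step 2: the heads.} Apply $\cR_{1/(75t)}$ and Lemma~\ref{lem:softmax} with $w=3t$. For each slot and head, except with probability $2^{-t}$, the output becomes $(t,17)$-soft and the logarithm of the denominator becomes $(t,9)$-soft.

\emph{Step 3: the new states.} Query the presence of $a$, and run the trees of $h_a^{\ell-1}$ and of its $H$ head outputs. This shows that $h_a^\ell$ is $(3Ht,18\gamma H)$-soft. Apply $\cR_{1/(1080\Lambda)}$ and Lemma~\ref{lem:shrink} with $r=72\Lambda$ and $A=1/(4\beta)$. For each slot, except with probability $2^{-t}$, the state becomes $(t,1/(4\beta))$-soft. This completes the induction.

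The restrictions compose to $\cR_{p_*}$. The total failure probability is at most $L\cdot2N(H+1)2^{-t}\le4N^32^{-t}\le\zeta$. Suppose that nothing fails. If $f$ is an attention score, then $\log f=\lambda_{ac}-\log D$ for two permanent slots and a global head. The logit is then always finite, and Steps 1 and 2 show that $\log f$ is $(4t,10)$-soft. If $f$ is an output probability, then $\log f$ is $2\beta$-Lipschitz in one final state, so it is $(t,1/2)$-soft.
\end{proof}

\subsection{Stage III: Comparing Two Slices}

Keep the tokens fixed, and define
\[
\sens_u(z)=\min\bigl(1,|\log f(z^u)-\log f(z)|\bigr),\qquad\sens(z)=\sum\nolimits_u\sens_u(z).
\]
Call $z$ \emph{bad} if $\sens(z)>28t/p_*$.

\begin{lemma}\label{lem:bad}
At most a fraction $2\zeta$ of the points $z$ are bad.
\end{lemma}

\begin{proof}
Draw $z$ uniformly. Independently, draw a set $\cU$ that contains each variable with probability $p_*$. Fixing the variables outside $\cU$ according to $z$ gives $\rho\sim\cR_{p_*}$. Let $X=\sum_{u\in\cU}\sens_u(z)$.

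If $\log f|_\rho$ is $(4t,10)$-soft, then $X\le4t+10\le14t$. Indeed, each variable on the path of $z$ contributes at most one, and flipping any other free variable stays in the same leaf.

Given a bad $z$, the sum $X$ has mean greater than $28t$ and variance at most its mean. By Chebyshev's inequality, $X>14t$ with probability at least $1/2$. Lemma~\ref{lem:net} now gives $\frac12\Pr(z\text{ is bad})\le\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each of the slices $|z|=M/2$ and $|z|=M/2+1$ has uniform measure at least $1/(2(M+1))\ge1/(2N)$. So at most a fraction $4N\zeta$ of either slice is bad.

Draw $z$ uniformly from the first slice, and draw $u$ uniformly from its $M/2$ zeros. Then $z^u$ lies in the second slice. We always have $f(z^u)\ge(1-\sens_u(z))f(z)$. If $z$ is not bad, then by \eqref{eq:par} the mean of $\sens_u(z)$ over $u$ is at most
\[
\frac2M\cdot\frac{28t}{p_*}\le\frac{67200\,\beta t^2\eta}{p_*}\le\varepsilon .
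\]
Average over $z$, $u$ and the tokens. Since $0\le f\le1$, equation \eqref{eq:slice} gives
\[
\tilde F(n')\ge(1-\varepsilon)\tilde F(n)-4N\zeta .
\]
By \eqref{eq:cap}, \eqref{eq:eps} and $N\ge3$,
\[
F(n')\ge(1-\varepsilon)F(n)-\frac{16\delta}{N^5}-\frac{4\delta}{N^7}\ge(1-\varepsilon)F(n)-\varepsilon\delta .
\]
This is the first half of \eqref{eq:goal}. For the second half, draw $z$ from the second slice and flip a uniformly chosen one of its $M/2+1$ ones. The same estimates apply.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}

The first layer reads $\log n$ and the phases from the attention paid to $\mathtt A$. Reading position from an anchor in this way follows \cite{kazem,jerad}.

Embed $\mathtt A$ as $(1,0)$, $\mathtt B$ as $(0,1)$, and every other token as $0$. Let $(y_1,y_2)$ be the projection of a state onto the unit ball. Every first-layer head uses the value $(y_1,y_2)$. Its output at $\mathtt B$ is then the pair $(S_{\mathtt A},S_{\mathtt B})$ of scores on the two markers.

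\emph{Scale heads.} For $r=0,\dots,\lceil\log_2N\rceil$, use frequency $0$, the query $r\log2/\beta$ and the key $y_1$. Then $S_{\mathtt A}=2^r/(2^r+n+1)$. As a function of $\log(n+1)$, this has derivative $-S_{\mathtt A}(1-S_{\mathtt A})\le0$. For every real $n\in[1,N-2]$, some $r$ has $2^r/(n+1)\in[1,2]$, and for that $r$ the derivative is at most $-2/9$. Therefore
\[
\Bigl|\log\frac n{n'}\Bigr|\le2\Bigl|\log\frac{n+1}{n'+1}\Bigr|\le9\sum_{\text{scale heads}}\|o(n)-o(n')\| .
\]

\emph{Phase heads.} For $\theta\in\Theta$ and $\varphi\in\{\theta,\theta+\pi/2\}$, use the frequencies $(0,\theta)$ with
\[
q=\tfrac2\beta\bigl(\log N,\ e^{-\ii\varphi}\bigr),\qquad k=\tfrac12\bigl(y_1+y_2,\ y_1\bigr).
\]
The logit is $\log N+\cos(\theta(n+1)-\varphi)$ on $\mathtt A$, $\log N$ on $\mathtt B$, and $0$ on the filler. Hence $S_{\mathtt A}\ge1/14$ and $S_{\mathtt B}\ge1/5$. Moreover, $\log S_{\mathtt A}-\log S_{\mathtt B}$ equals $\cos\theta n$ for the first choice of $\varphi$ and $\sin\theta n$ for the second. Each of these two numbers is thus a $19$-Lipschitz function of the output of its head.

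Together, these bounds give $\dist_0(n,n')\le19\sum_{\text{heads}}\|o(n)-o(n')\|$. By McShane's theorem there is a real function $\Psi_1$, $19$-Lipschitz in each head output, whose value at $\mathtt B$ is $\gamma^{1-L}\log F^\star(n)$. Each later layer ignores its heads and multiplies the state by $\gamma$. With $\mathrm{out}(h)=(h,0)$, the first output has probability $F^\star(n)/(1+F^\star(n))$. \qed

\section{Proofs for Section~\ref{sec:slash}}

\subsection{Proof of Corollary~\ref{cor:map}}

The inequality of Theorem~\ref{thm:main} is linear in $F$, so we may average it over random texts $P_-,P_+$ that are independent of the filler. By causality, the tokens after the query can be dropped.

To vary $s$ with $j$ fixed, take the $s-1$ tokens between the key and the query as the filler. To vary $j$ with $s$ fixed, take the $j-2$ tokens $x_2,\dots,x_{j-1}$. For $n,n'\ge3$ and $c\in\{1,2\}$, we have $\dist_W(n-c,n'-c)\le3\,\dist_W(n,n')$. If $n\ne n'$ and $\min(n,n')\le2$, then $3K\dist_W(n,n')\ge3K\log(3/2)\ge\log(2/\delta)$, and the required bound is trivial.

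This proves the claim when only one coordinate changes. In general, assume $j\le j'$ and pass through $(j,s')$, which satisfies $j+s'\le N$. Equation \eqref{eq:normal} follows from McShane's theorem. \qed

\subsection{Proof of Theorem~\ref{thm:mixture}}

For a nonempty frequency set $\Theta'$, an offset $\Delta$ and a logit scale $\beta'$, take $q=|\Theta'|^{-1/2}(e^{-\ii\Delta\theta})_{\theta\in\Theta'}$ and $k=|\Theta'|^{-1/2}(1,\dots,1)$. With slope zero, the weight of this rank-one head at offset $\Delta+b$, relative to its weight at offset $\Delta$, is
\begin{equation}\label{eq:psi}
\psi(b)=\exp\Bigl(-\frac{\beta'}{|\Theta'|}\sum_{\theta\in\Theta'}(1-\cos b\theta)\Bigr)\le\exp\Bigl(-\frac{\beta'\|b\|_{\Theta'}^2}{2|\Theta'|}\Bigr).
\end{equation}

Now take $\Theta'=\Theta\cup\{1/i\}$, $\epsilon'=\alpha\varepsilon/(60K)$ and $\beta'=2|\Theta'|\epsilon'^{-2}\log(N/\delta)$. Write $\pi_a=\E S_{ia}$ and $Z_a=\sum_{j\le i}\psi(j-a)\ge1$. Mix the heads with $\Delta=i-a$ using the weights $\pi_a$. This gives
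\[
\hat S_{ij}=\sum\nolimits_{a=1}^i\pi_a\,\psi(j-a)/Z_a .
\]
Let $B=\{b:|b|<i,\ \|b\|_{\Theta'}\le\epsilon'\}$ and $Z_*=\sum_{b\in B}\psi(b)\ge1$. The frequency $1/i$ forces $|b|\le2\epsilon'i$ on $B$. If $|b|<i$ and $b\notin B$, then $\psi(b)\le\delta/N$.

Fix $j\in[\alpha i,(1-\alpha)i]$. The indices $a\notin j+B$ contribute at most $\delta$ to $\hat S_{ij}$. For $a\in j+B$ we have $a+B\subseteq[1,i]$, so $Z_*\le Z_a\le Z_*+\delta$. Replacing these $Z_a$ by $Z_*$ changes the sum by at most $\delta$. Hence $\hat S_{ij}$ is within $2\delta$ of a convex combination of the numbers $\pi_a$ with $a\in j+B$.

For such $a$, both $\dist_0(j,a)$ and $\dist_0(i-j,i-a)$ are at most $\epsilon'+4\epsilon'/\alpha$. By Corollary~\ref{cor:map},
\[
\Bigl|\log\frac{\pi_a+\delta}{\pi_j+\delta}\Bigr|\le\frac{30K\epsilon'}\alpha=\frac\varepsilon2 .
\]
Thus $|\pi_a-\pi_j|\le\varepsilon(\pi_j+\delta)$, and the theorem follows. \qed

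\subsection{Proof of Theorem~\ref{thm:large}}\label{app:large}

\emph{Upper bound.} Since $\Delta>W$, a local head has $\kappa_\Delta=0$. For a global head, let
\[
B=\{b\in\mathbb Z:\ 0\le b\le\epsilon_0\Delta,\ \|b\|_\Theta\le2\epsilon_0\}.
\]
For $b\in B$, each of the three terms of $\dist_W(\Delta,\Delta-b)$ is at most $2\epsilon_0$. Corollary~\ref{cor:map} gives
\[
\bar S(j,\Delta)\le e\,\bigl(\bar S(j,\Delta-b)+1/N\bigr).
\]
Sum over $j\le N-\Delta$ and $b\in B$. The terms $\bar S(j,\Delta-b)$ are distinct entries of the mean attention matrix, whose entries sum to $N$. As $N-\Delta\ge N/2$ and $|B|\le N$, we get
\[
\kappa_\Delta\le\frac{2e}{|B|}+\frac eN\le\frac{3e}{|B|}.
\]
Cover $[0,\Delta]$ by $\lceil1/\epsilon_0\rceil\le19K$ intervals of length $\epsilon_0\Delta$. In each interval, take the shifts counted by $\cE(\Delta)$ and subtract the least of them. This maps them injectively into $B$. So $\cE(\Delta)\le19K|B|$, and the bound follows from $57e<155$.

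\emph{The rank-one head.} Use the head in \eqref{eq:psi} with $\Theta'=\Theta$ and $\beta'=\beta^\star$, or $q=k=0$ if $m=0$. Give it slope $1/\Delta$. Call an offset $s$ \emph{near} if $\|s-\Delta\|_\Theta\le\epsilon_0/2$. Every other offset has $\psi(s-\Delta)\le1/N$, so their total weight relative to offset $\Delta$ is at most $e$. By subtracting the least near offset, we see that each interval $[r\Delta,(r+1)\Delta)$ contains at most $\cE(\Delta)$ near offsets. Each of them has relative weight at most $e^{1-r}$. The total relative weight is therefore at most
\[
e+\frac{e^2}{e-1}\,\cE(\Delta)\le8\,\cE(\Delta). \tag*{\qed}
\]

\section{Proof of Theorem~\ref{thm:small}}

For the rank-one head, use the head of Appendix~\ref{app:large} with slope zero. There are at most $\cE(N)$ near offsets, each of relative weight at most one. The other offsets have total relative weight at most one. The score is thus at least $1/(2\cE(N))$.

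The upper bound adapts the potential argument for exponential weights \cite{cbl}. Fix the prompt. A \emph{probe} $(x,n)$ at time $i$ is an extra token $x$ with rotary index $n$. It attends to each real token $j<i$ through $R^{n-j}$, and to itself at offset $0$. The real tokens do not see it. Let $y_i^\ell$ be its states, and let $\pi_{ij}(x,n)$ be its score on token $j$ in a given head. Then $S_{ij}=\pi_{ij}(x_i,i)$, and $\pi_{ij}(x,n)$ depends on the prompt only through $x_1,\dots,x_{i-1}$.

\begin{lemma}[A Fixed Probe]\label{lem:probe}
Let $\Gamma=3+\log N$. For every prompt, probe, head and $\Delta\ge1$,
\[
\sum\nolimits_{i=\Delta+1}^N\pi_{i,i-\Delta}(x,n)\le(7\Lambda)^L\,\Gamma .
\]
\end{lemma}

\begin{proof}
Put $\TV_\ell=\sum_{i<N}\|y_{i+1}^\ell-y_i^\ell\|$, so that $\TV_0=0$. For a head of layer $\ell$, write $y_i=y_i^{\ell-1}$ and
\[
U_r(y)=\log\sum\nolimits_{j\le r}\exp\bigl(\beta\re\langle R^{n-j}q(y),k(h_j^{\ell-1})\rangle\bigr).
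\]
Each $U_r$ is $\beta$-Lipschitz with values in $[-\beta,\beta+\log N]$. For $2\le j<i$,
\[
\pi_{ij}\le1-e^{U_{j-1}(y_i)-U_j(y_i)}\le U_j(y_i)-U_{j-1}(y_i).
\]
Sum this along $j=i-\Delta$, and bound the term with $j=1$ by one. The sum telescopes up to the differences $U_{i-\Delta}(y_i)-U_{i-\Delta}(y_{i+1})$. Hence
\begin{equation}\label{eq:tele}
\sum\nolimits_i\pi_{i,i-\Delta}\le1+2\beta+\log N+\beta\,\TV_{\ell-1}\le\beta(\TV_{\ell-1}+\Gamma).
\end{equation}

We pass from time $i$ to time $i+1$ in two steps. Changing $y_i$ to $y_{i+1}$ moves the head output by at most $3\beta\|y_{i+1}-y_i\|$, by \eqref{eq:sm}. Adding the key $i$ then moves it by at most $2\pi_{i+1,i}$. By \eqref{eq:tele} with $\Delta=1$, the output has total variation at most $5\beta(\TV_{\ell-1}+\Gamma)$. Therefore $\TV_\ell+\Gamma\le7\Lambda(\TV_{\ell-1}+\Gamma)$. Iterating and using \eqref{eq:tele} once more proves the lemma.
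\end{proof}

\begin{lemma}[Changing the Index]\label{lem:index}
If $\|n-n'\|_\Theta\le2\epsilon_0$, then $\pi_{ij}(x,n)\le e\,\pi_{ij}(x,n')$.
\end{lemma}

\begin{proof}
Let $\err_\ell$ be the distance between the states of the two probes, so that $\err_0=0$. In layer $\ell$, their logits differ by at most $2\beta(\err_{\ell-1}+\epsilon_0)$, and their head outputs by at most $3\beta(\err_{\ell-1}+\epsilon_0)$. It follows that $\err_\ell+\epsilon_0\le(5\Lambda)^\ell\epsilon_0$. All logits thus differ by at most $(5\Lambda)^L\epsilon_0\le1/2$, so the scores differ by a factor of at most $e$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $\mathcal N\subseteq\{1,\dots,N\}$ be a maximal set with $\|n-n'\|_\Theta>2\epsilon_0$ for all distinct $n,n'\in\mathcal N$. Let $B$ be the set counted by $\cE(N)$. The translates $n+B$ with $n\in\mathcal N$ are disjoint subsets of $[1,2N]$, so $|\mathcal N|\le2N/\cE(N)$.

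Let $x$ be independent of the prompt, with the law of $x_2$. For $i>\Delta$, the token $x_i$ has this law and is independent of the earlier tokens. By maximality of $\mathcal N$ and Lemma~\ref{lem:index},
\[
\E S_{i,i-\Delta}=\E\,\pi_{i,i-\Delta}(x,i)\le e\sum\nolimits_{n\in\mathcal N}\E\,\pi_{i,i-\Delta}(x,n).
\]
Sum over $i$, apply Lemma~\ref{lem:probe}, and divide by $N-\Delta\ge N/2$. This gives
\[
\kappa_\Delta\le\frac{4e\,(7\Lambda)^L\,\Gamma}{\cE(N)}\le\frac K{\cE(N)} . \qedhere
\]
\end{proof}

\end{document}
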